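# Half-Integer Exponents for Verifying Gaussian Polynomial Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

How many private examples are needed to certify a classifier built from nonlinear features? We consider standard Gaussian inputs in $\mathbb R^d$ and protocols that are complete under Massart noise and sound for all labels. For rules on a fixed number of linear projections, Chen proved that the cost is $O(1)$, $\Theta(\sqrt d)$, or $\Theta(d)$.

We determine the cost for unknown polynomial features of any fixed degree $D$. The classification applies to every class that satisfies two conditions. It is uniformly approximated by Lipschitz functions of boundedly many such features. It is also *generic*: its limiting rules remain available when their features are redrawn at random. At each fixed noise allowance in $(0,1/2)$, constant confidence, and sufficiently small fixed accuracy, the optimal verifier uses $O(1)$ or $\Theta(d^s)$ examples, with $s\in\{\frac12,1,\frac32,\dots,D\}$. A hierarchy of conditional programs identifies $s$. Its governing rule is that a hidden product of features costs $d^{(a+b)/2}$ to expose, where $a,b$ are the two largest degrees among its factors. The upper bounds use one message from a prover with $O(d^D)$ examples of its own. The lower bounds hold for arbitrary interaction and improper outputs.

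All $2D+1$ regimes occur. At small fixed accuracy, two quadratic experts with nearly Gaussian features, selected by a linear gate, cost $\Theta(d^{3/2})$ on an explicit interval of noise allowances. Boolean functions of a fixed number of degree-$D$ polynomial thresholds cost $\Theta(d^D)$ at every positive allowance. If completeness is required for all labels, every generic class of degree exactly $D$ costs $\Theta(d^D)$, the same order as learning without a prover. The constants are not effective, and running time is not addressed.

**Contents.** 1 Introduction · 2 Model and Preliminaries · 3 The Graded-Moment Classification · 4 Polynomial Families and Separations · 5 Conclusion · A Certificates for polynomial rules · B Lower bounds from hidden polynomial features · C Evaluation of the families

## 1 Introduction

A verifier who is handed a classifier must exclude every better one, including those built on features that the prover never mentions. When these features are linear and the input is Gaussian, Chen [Che26] showed that the search has three possible prices. Bounded tests may suffice, or the verifier may have to test the norm of a mean vector, or it may have to learn the hidden direction.

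Ellipsoids, polynomial thresholds, and their combinations lie outside that theory. Even one quadratic feature has $\Theta(d^2)$ parameters and may depend on all directions. Features of different degrees also interact. Suppose a linear gate chooses between two quadratic experts. An improvement can then be invisible both to all linear features and to the degree-two Hermite coefficients of the errors. It can nevertheless be exposed with $d^{3/2}$ examples, fewer than are needed to learn an expert. We show that this is optimal, and that one rule accounts for every such interaction.

### 1.1 An exact classification and its consequences

In high dimension, a bounded collection of polynomials behaves like a collection of polynomials in independent Gaussian variables. Each of these variables has a *weight*, which is its degree in the input. We assign a *cost* to a monomial in these variables: the average of the two largest weights among its factors. Let $\Gamma_s$ be the greatest improvement that can be hidden from all monomials of cost at most $s$.

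**Theorem 1.1 (Main classification, informal).** *Consider a generic class of degree at most $D$ under Gaussian inputs. Fix a Massart allowance in $(0,1/2)$, a constant confidence, and a sufficiently small accuracy. Then exactly one row applies.*

| condition | private verifier samples |
|---|---|
| $\Gamma_0=0$ | $O(1)$ |
| $\Gamma_{s-1/2}>0$ and $\Gamma_s=0$, for some $s\in\{\frac12,1,\dots,D\}$ | $\Theta(d^s)$ |

*A proper one-message protocol attains the bound, and no interactive or improper protocol improves its order.*

Theorem 3.1 is the precise statement. There are no logarithmic losses, and $D=1$ gives Chen's three regimes. Genericity is used only in the lower bound, and some such assumption is necessary: confining a class to its first $d^\alpha$ coordinates multiplies its exponent by $\alpha$.

**Every half-integer occurs.** A gate of degree $a$ and experts of degree $b>a$, all with nearly Gaussian features, have exponent $(a+b)/2$ on an explicit noise interval (Theorem 4.2). Without a gate and at lower noise, $O(1)$ examples verify a class whose agnostic learning cost is $\Theta(d^b)$.

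**Polynomial thresholds admit no saving.** Boolean functions of a fixed number of unrestricted degree-$D$ thresholds need $\Theta(d^D)$ examples at any positive allowance and small fixed accuracy (Corollary 4.3).

**The saving requires a noise promise.** For each generic class the exponent increases with the allowance and reaches the degree of the class before the allowance reaches $1/2$. In agnostic PAC verification of these classes under the Gaussian marginal, a prover therefore saves only a constant factor at small fixed accuracy (Corollary 3.2).

### 1.2 Relation to prior work

PAC verification was introduced in [GRSY21]. The following sample bounds are closest to ours; accuracy is fixed throughout.

| Work | Classes and inputs | Completeness | Verifier samples |
|---|---|---|---|
| [MS26] | VC dimension $v$, arbitrary inputs | All labels | $\Omega(\sqrt v)$ |
| [BDFP26] | Arbitrary classes, through identity testing | All labels | General bounds with a quadratic gap |
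| [Che26] | Linear features, Gaussian inputs | Massart | $O(1)$, $\Theta(\sqrt d)$, or $\Theta(d)$ |
| This work | Generic classes of degree at most $D$, Gaussian inputs | Massart | $O(1)$ or $\Theta(d^s)$, $2s\in\{1,\dots,2D\}$ |

Our model and the idea of a conditional error allocation come from [Che26]. We also use that paper's two halfspace thresholds in Theorem 4.2. The reduction that simulates the honest prover at a fixed null is from [MS26, BDFP26], and we use the form in [Che26, Lemma F.12]. Learning and testable learning with polynomial features [STW24, DKM+26] concern algorithms that have no prover.

The decomposition of polynomials into asymptotically independent Gaussian pieces is known. De and Servedio [DS14] gave a quantitative version, and limiting versions appear in [HMP24, Ass26, Jon26]. In particular, Jones [Jon26] works with an ultrafilter limit and a graded Hermite basis. Lemma A.1 restates this theory in the form we need, with a proof, and is not claimed as new.

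Our protocol also draws on mean-norm testing [BBBY12, KV18] and on the boosting argument of [TTV09]. The lower bound uses the principle of second-order concentration, in which one applies concentration to the gradient [BCG17]. The new contributions are the cost rule, a certificate that attains it, and a mixture bound that matches it. That bound holds even when the sample exceeds the number of parameters of some hidden features.

## 2 Model and Preliminaries

Throughout, $X\sim N(0,I_d)$ and $Y\in\{\pm1\}$. The norm $\|\cdot\|$ of a function is its $L^2$ norm. For a nonempty class $\mathcal H_d$ of Boolean functions, put $R(h)=\mathbb P(h(X)\ne Y)$ and $\mathrm{OPT}=\inf_{h\in\mathcal H_d}R(h)$. Fix $0<\eta<1/2$, $\varepsilon>0$, and $0<\delta\le1/4$. Constants may depend on these parameters and on the sequence $(\mathcal H_d)$, but never on $d$.

**Definition 2.1 (Verification).** A verifier interacts with a prover and then outputs a classifier or rejects. It must satisfy two conditions.

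- *Soundness.* For every label law and every prover, it outputs an $h$ with $R(h)>\mathrm{OPT}+\varepsilon$ with probability at most $\delta$.
- *Completeness.* Suppose $\mathbb P(Y\ne h_*(X)\mid X)\le\eta$ almost surely for some $h_*\in\mathcal H_d$. With the honest prover, it outputs an $h$ with $R(h)\le\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$.

The verifier and honest prover hold independent samples of sizes $m_V$ and $m_P$. A verifier is *proper* if its outputs lie in $\mathcal H_d$. Computation is unrestricted. If $e(x)=\mathbb P(Y\ne h(X)\mid X=x)$, then
$$R(h)-R(g)=\mathbb E[(2e-1)\mathbf 1\{h\ne g\}].\tag{2.1}$$
Under the completeness promise, $R(h)-R(h_*)\ge(1-2\eta)\mathbb P(h\ne h_*)$.

**Polynomial classes.** Let $\mathcal P_w$ be the polynomials of degree at most $w$, and let $\mathcal C_w=\mathcal P_w\ominus\mathcal P_{w-1}$ be the $w$th Wiener chaos. Both have dimension $O(d^w)$. For $p\in\mathcal P_w$ we use hypercontractivity, $\|p\|_r\le(r-1)^{w/2}\|p\|$ for $r\ge2$ [Jan97]. For nonzero $p$ we also use the Carbery–Wright bound $\mathbb P(|p|\le t\|p\|)\le C_wt^{1/w}$ [CW01].

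**Definition 2.2 (Degree).** The class has *degree at most $D$* if for every $\tau>0$ there is an $L$ with the following property. Whenever $d\ge L$ and $h\in\mathcal H_d$, we have $\|h-F(p_1,\dots,p_L)\|\le\tau$ for some $L$-Lipschitz $F:\mathbb R^L\to[-1,1]$ and some $p_i$ in the unit ball of $\mathcal P_D$. Its *degree* is the least such $D$.

Such a class has $L^2$ nets of size $\exp(O(d^D))$ at every fixed radius, for large $d$. To see this, discretize the $p_i$, and discretize $F$ on a cube that contains $p(X)$ with high probability. Then choose one hypothesis from each resulting ball that meets the class. Empirical risk minimization on a net learns the class agnostically from $O(d^D)$ examples.

**Limit rules.** Fix $D\ge1$. A *graded Gaussian vector* is a finite or countable family $Z=(Z_i)$ of independent standard normals with weights $w_i\in\{1,\dots,D\}$. Limits in the index $n$ are taken along a fixed nonprincipal ultrafilter, which saves repeated passage to subsequences.

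A *feature system* for $Z$ consists of dimensions $d_n\to\infty$ and unit-norm polynomials $q_{i,n}\in\mathcal C_{w_i}$ on $\mathbb R^{d_n}$ whose finite-dimensional laws converge to those of $Z$. Call $F$ *simple* if it is a continuous function of finitely many coordinates with polynomial growth. Hypercontractivity gives $\lim\mathbb EF(q_n)=\mathbb EF(Z)$ for simple $F$.

A sequence $\psi_n$ *converges to $\psi(Z)$ along the system* if, for every $\tau>0$, some simple $F$ satisfies
$$\|\psi-F\|\le\tau,\qquad \lim\|\psi_n-F(q_n)\|\le\tau .$$
This convergence preserves inner products, commutes with Lipschitz maps, and survives enlargement of the system. A sequence that can be approximated arbitrarily well by convergent sequences is itself convergent.

A *limit rule* is the limit of a sequence $h_n\in\mathcal H_{d_n}$. It is Boolean. We may also view it as a function of any larger graded vector.

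**Random features.** For each $w$, take $w$ disjoint blocks $x^{(1)},\dots,x^{(w)}$ of $\lfloor d/w\rfloor$ coordinates, and set
$$\Phi_w(x)=\frac{x^{(1)}}{\|x^{(1)}\|}\otimes\cdots\otimes\frac{x^{(w)}}{\|x^{(w)}\|}\in\mathbb R^{N_w},\qquad N_w=\lfloor d/w\rfloor^w\asymp d^w.$$
For independent seeds $\xi_i\sim N(0,I_{N_{w_i}})$, put $G_i^\xi(x)=\langle\xi_i,\Phi_{w_i}(x)\rangle$. This is a random polynomial of degree $w_i$, normalized so that $G^\xi(x)$ has exactly the law of $Z$ for almost every fixed $x$. With $\Delta_w(x,y)=\langle\Phi_w(x),\Phi_w(y)\rangle$,
$$\mathbb E\,\Phi_w\Phi_w^\top=I/N_w,\qquad \mathbb E_{x,y}\Delta_w^4\le3^w/N_w^2.\tag{2.2}$$

**Definition 2.3 (Genericity).** The class is *generic* if every limit rule $f$ satisfies
$$\mathbb E_\xi\inf_{h\in\mathcal H_d}\|f(G^\xi)-h\|\longrightarrow0\quad\text{as }d\to\infty.$$

In words, a rule that occurs on some features also occurs on random ones. Proposition 4.1 checks this condition for the main examples.

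## 3 The Graded-Moment Classification

For a monomial $M$ in a graded vector, list the weights of its factors in decreasing order, with multiplicity, and pad the list with zeros. Define
$$\operatorname{cost}(M)=\tfrac12\bigl(w_{(1)}+w_{(2)}\bigr).$$
Deleting a factor never increases the cost.

Split a graded vector into an exposed part $U$ and a hidden part $G$. An allocation $e(U,G)\in[0,1]$ is *$s$-concealed* if
$$\mathbb E[(e-\eta)M(G)\mid U]=0\qquad\text{for every monomial with }\operatorname{cost}(M)\le s.\tag{3.1}$$
For $s\in\{0,\frac12,\dots,D\}$ put
$$\Gamma_s(\eta)=\sup\ \mathbb E[(2e-1)\mathbf 1\{f(U)\ne g(U,G)\}].$$
The supremum runs over graded vectors $(U,G)$, limit rules $f(U)$ and $g(U,G)$, and $s$-concealed $e$. The ambient dimension does not appear in this program.

Taking $g=f$ shows that $\Gamma_s\ge0$, and $\Gamma_s$ is nonincreasing in $s$. At $s=D$ the constraints force $e=\eta$, so $\Gamma_D=0$. When $D=1$, the levels $s=0$ and $s=1/2$ impose the constraints of Chen's programs $J_0$ and $J_1$.

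**Theorem 3.1 (Sharp dimension classification).** *Let $(\mathcal H_d)$ have degree at most $D$, and let $s\in\{0,\frac12,\dots,D\}$. Fix $\eta,\varepsilon,\delta$ and let $d\to\infty$.*

1. *If $\varepsilon>\Gamma_s(\eta)$, there is a proper one-message verifier with $m_V=O(d^s)$ and $m_P=O(d^D)$.*
2. *If the class is generic and $0<\varepsilon\le(1-2\eta)\Gamma_s(\eta)/2$, every verifier has $m_V=\Omega(d^{s+1/2})$. This holds for arbitrary interaction, improper outputs, and any $m_P$.*

*Let $s(\eta)=\min\{s:\Gamma_s(\eta)=0\}$. For a generic class and every sufficiently small fixed accuracy, the optimal $m_V$ is $O(1)$ if $s(\eta)=0$, and is $\Theta(d^{s(\eta)})$ otherwise.*

**Corollary 3.2 (Noise phases and agnostic verification).** *For a generic class of degree exactly $D\ge1$, the exponent $s(\eta)$ is nondecreasing and equals $D$ for all $\eta$ sufficiently close to $1/2$. If completeness is required for all label laws with Gaussian marginal, the optimal $m_V$ is $\Theta(d^D)$ at every sufficiently small fixed accuracy.*

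### 3.1 A worked example: a product of two features

Suppose the errors correlate with $q_aq_b$, a product of hidden features of degrees $a<b$. Searching over both takes about $d^b$ examples. A better test searches only over $q_a$, which has $\exp(O(d^a))$ possibilities at fixed precision. For each possibility, it multiplies the errors by $q_a$ and tests whether their projection on $\mathcal P_b$ vanishes.

A norm test in dimension $N$ at failure probability $e^{-k}$ needs about $\sqrt{Nk}+k$ examples. The total is therefore $d^{(a+b)/2}$. Further factors of degree at most $a$ change $k$ only by a constant factor, which explains why just two weights matter. For $D=2$ the hierarchy reads as follows.

| $s$ | hidden monomials exposed with $O(d^s)$ examples |
|---|---|
| $0$ | the constant |
| $1/2$ | also a single linear feature |
| $1$ | also any product of linear features, or a single quadratic feature |
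| $3/2$ | also one quadratic feature times any product of linear features |
| $2$ | all monomials |

### 3.2 Certificate construction

Fix $s$. Let $u=(u_1,\dots,u_L)$ be a list in the unit ball of $\mathcal P_D$. Define $\mathcal T_L(u)$ to be the set of products
$$T=W\,p_0\,p_1\cdots p_L.$$
Here $W$ is a monomial of degree at most $L$ in $u$, the factor $p_0$ lies in the unit ball of $\mathcal P_b$, and $p_1,\dots,p_L$ lie in the unit ball of $\mathcal P_a$. The integers $a,b$ range over $0\le a\le b\le D$ with $a+b\le2s$. Put $\|r\|_{L,u}=\sup_{T\in\mathcal T_L(u)}\mathbb E[rT]$.

**Lemma 3.3 (Finite certificate).** *Suppose the class has degree at most $D$ and $\varepsilon>\Gamma_s(\eta)$. There is an $L$ such that every $h\in\mathcal H_d$ with $d\ge L$ has a list $u=u(h)$ with the following property. For all measurable $e:\mathbb R^d\to[0,1]$,*
$$\|e-\eta\|_{L,u}\le1/L\quad\Longrightarrow\quad\sup_{g\in\mathcal H_d}\mathbb E[(2e-1)\mathbf 1\{h\ne g\}]\le\varepsilon .$$

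Honest Massart noise need not be nearly constant, so the lemma does not apply to it directly. The prover therefore sends a function $\lambda:\mathbb R^d\to[0,1]$, and the verifier tests the inflated error rate $e+(1-e)\lambda$. By (2.1), inflation can only overstate a competitor's advantage, so $\lambda$ need not be trusted.

**Lemma 3.4 (Simultaneous norm test).** *Let $(X,\Lambda)$ satisfy $|\Lambda|\le1$, with the law of $X$ known. Let $\mathcal V\subset L^2(X)$ have dimension $N$. Let $\mathcal A$ contain at most $e^k$ functions bounded by one, where $k\ge1$. Define $\mu_\varphi\in\mathcal V$ by $\langle\mu_\varphi,v\rangle=\mathbb E[\Lambda\varphi(X)v(X)]$. For $0<t<1$, a test with $O_t(k+\sqrt{kN})$ observations distinguishes $\max_{\varphi\in\mathcal A}\|\mu_\varphi\|\le t/2$ from $\max_{\varphi\in\mathcal A}\|\mu_\varphi\|>t$ with error at most $1/10$.*

Appendix A proves both lemmas and constructs $\lambda$ from samples.

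### 3.3 Matching obstructions

For the converse, we evaluate a concealed allocation on random features. A Hermite product has the same cost as its leading monomial.

**Lemma 3.5 (Hidden polynomial features).** *Let $1/2\le\sigma\le D\le d$. Let $\beta(u,z)$ be a smooth function of finitely many variables that is bounded together with its first two derivatives. Give the coordinates of $z$ weights in $\{1,\dots,D\}$. Suppose that, for every $u$, all Hermite terms of $\beta(u,\cdot)$ have cost at least $\sigma$. For any measurable map $x\mapsto u(x)$, put*
$$\beta_\xi(x)=\beta(u(x),G^\xi(x)),\qquad K(\xi,\xi')=\mathbb E_x[\beta_\xi(x)\beta_{\xi'}(x)].$$
*There are $\kappa_0,C>0$, depending only on $\beta$ and $D$, such that independent seeds satisfy*
$$\mathbb E\,e^{mK(\xi,\xi')}\le1+C\kappa^2\qquad\text{whenever }0\le m\le\kappa d^\sigma,\ \kappa\le\kappa_0 .$$

The difficulty is that a feature of weight below $\sigma$ has far fewer than $m$ parameters. Concentration in its seed alone is too weak. Appendix B first integrates over the heavier seeds. It then splits the resulting gradient energy into terms, and shows that each term is controlled by a suitable subset of the lighter seeds.

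## 4 Polynomial Families and Separations

Call $q\in\mathcal C_w$ *flat* if $\|q\|=1$ and $\mathbb Eq^4\le3+d^{-1/2}$. Every unit linear form is flat. A random polynomial of the type used in Section 2 is flat with high probability, after normalization.

**Proposition 4.1.** *The following classes are generic and have degree at most $D$.*

1. *Flat projection classes. Fix degrees $w_1,\dots,w_k\le D$ and a nonempty family $\mathcal F$ of Borel Boolean rules on $\mathbb R^k$ that is totally bounded in Gaussian $L^2$. The hypotheses are $f(q_1,\dots,q_k)$, where $f\in\mathcal F$ and the $q_i\in\mathcal C_{w_i}$ are orthonormal and flat.*
2. *Threshold classes. Fix $k\ge1$. The hypotheses are all Boolean functions of $\operatorname{sign}p_1,\dots,\operatorname{sign}p_k$, with arbitrary $p_i\in\mathcal P_D$.*

With all $w_i=1$, the first family is exactly the one studied in [Che26].

For $1\le a<b$, let $\mathcal M_{a,b}$ be the flat projection class with degrees $(a,b,b)$ and rules
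$$f_\theta(z_0,z_1,z_2)=\operatorname{sign}\bigl(z_1\cos\theta+\operatorname{sign}(z_0)\,z_2\sin\theta\bigr),\qquad0\le\theta\le\pi/2 .$$
The gate $z_0$ selects one of the two experts $z_1\cos\theta\pm z_2\sin\theta$. For $a=0$, omit $z_0$ and replace its sign by $1$.

Let $\eta_c\approx0.1195$ and $\eta_\dagger\in(\eta_c,2\eta_c)$ be Chen's halfspace thresholds, recalled in Appendix C.2.

**Theorem 4.2 (Every half-integer occurs).** *For $0\le a<b$, the class $\mathcal M_{a,b}$ has*
$$s(\eta)\le a\ \ (\eta\le\eta_c),\qquad s(\eta)=\frac{a+b}2\ \ (\eta_c<\eta\le\eta_\dagger),\qquad s(\eta)=b\ \ (\eta>\eta_\dagger).$$

Taking $b=a+1$ yields every half-odd exponent. Taking $a=0$ yields the exponents $0$, $b/2$, and $b$. Thus all $2D+1$ regimes occur among generic classes of degree at most $D$.

**Corollary 4.3 (Unrestricted thresholds).** *For every $0<\eta<1/2$ and $0<\varepsilon\le\eta(1-2\eta)/4$, each threshold class in Proposition 4.1 has optimal $m_V=\Theta(d^D)$.*

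*Proof.* Let $G$ be one coordinate of weight $D$, and choose $t$ with $\mathbb P(|G|>t)=\eta$. The functions $f=-1$ and $g=\operatorname{sign}(G-t)$ are limit rules, by the features in (C.1). The only monomials in $G$ of cost below $D$ are $1$ and $G$. Hence the even allocation $e=\mathbf 1\{|G|>t\}$ is $(D-\frac12)$-concealed, and its gain is $\eta/2$. Apply Theorem 3.1. ∎

For $D=1$ this is the affine example in [Che26, Section A.9].

## 5 Conclusion

For generic classes of bounded degree under Gaussian inputs, the dimension cost of verification at small fixed accuracy is a half-integer power of $d$. The exponent is determined by the cheapest monomials from which no improvement can hide. Our compactness argument gives no explicit dependence on accuracy, and the protocol searches exponentially large nets. Effective constants, efficient protocols, and an analogue on the Boolean cube are not addressed here.

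## A Certificates for polynomial rules

### A.1 Graded limits

We use the following form of the fourth moment theorem [NP05]. For unit-norm multiple integrals $p_n=I_j(T_n)$ of a fixed order $j\ge2$, three statements are equivalent:

- $p_n$ converges in law to $N(0,1)$;
- $\mathbb Ep_n^4\to3$;
- all contractions $T_n\otimes_aT_n$ with $0<a<j$ tend to zero.

For vectors of multiple integrals whose covariance tends to the identity, coordinatewise Gaussian convergence implies joint convergence [PT05]. Both results hold along an ultrafilter, because the finitely many limits involved are attained along a common subsequence.

**Lemma A.1.** *Given countably many $L^2$-bounded sequences $p_n\in\mathcal P_D$ in dimensions $d_n\to\infty$, any feature system in these dimensions can be enlarged so that all the sequences converge along it. The initial system may be empty. The enlargement can be chosen with these properties.*

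1. *Each limit is an $L^2$ limit of polynomials in $Z$ of weighted degree at most $D$.*
2. *If $p_n\in\mathcal C_w$ has unit norm and $\mathbb Ep_n^4\to3$, its limit is a unit linear form in the coordinates of weight $w$.*

*If the class has degree at most $D$, every sequence $h_n\in\mathcal H_{d_n}$ converges along some enlargement.*

*Proof.* Let $\mathbf C_j$ be the Hilbert space of bounded sequences in $\mathcal C_j$, with inner product $\lim\mathbb E[p_np_n']$ and with null sequences identified with zero. Put $\mathbf C_{\le j}=\bigoplus_{i\le j}\mathbf C_i$. By hypercontractivity, multiplication is a continuous bilinear map from $\mathbf C_{\le a}\times\mathbf C_{\le b}$ to $\mathbf C_{\le a+b}$. For $j\ge1$, let $\mathbf P_j\subset\mathbf C_j$ consist of the elements orthogonal to all products from $\mathbf C_a\times\mathbf C_{j-a}$ with $0<a<j$.

For symmetric tensors,
$$\mathbb E[I_j(T)I_a(A)I_{j-a}(B)]=j!\,\langle T,A\otimes B\rangle .$$
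Thus $(I_j(T_n))$ lies in $\mathbf P_j$ exactly when the largest singular value of every flattening of $T_n$ tends to zero. The squared norm of a contraction is the sum of the fourth powers of the corresponding singular values. Since $\|T_n\|$ is bounded, this condition is equivalent to vanishing contractions. The cited theorems now identify feature systems with countable orthonormal families drawn from $\mathbf P_1,\dots,\mathbf P_D$.

We claim that polynomials of weighted degree at most $j$ in elements of $\mathbf P_1,\dots,\mathbf P_j$ are dense in $\mathbf C_{\le j}$. The space $\mathbf C_j$ is the closed span of $\mathbf P_j$ and the top components of products $pp'$ of lower orders. Such a component differs from $pp'$ by an element of $\mathbf C_{\le j-1}$. The claim follows by induction and continuity of multiplication.

Approximating the given sequences uses countably many elements of the spaces $\mathbf P_j$. Include among them every given sequence of the type in part 2. Orthonormalizing them against the initial system gives the required enlargement.

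Finally, apply Definition 2.2 to $h_n$ with each $\tau=1/k$. The functions $F_n$ converge locally uniformly to a Lipschitz $F$, by Arzelà–Ascoli. Chebyshev's inequality gives $\|F_n(p_n)-F(p_n)\|\to0$. Enlarge the system so that all these polynomial tuples converge. Then $h_n$ is approximated arbitrarily well by convergent sequences, so it converges. ∎

### A.2 Proof of Lemma 3.3

Suppose the lemma fails. For each $n$ there are then $d_n\ge n$ and $h_n\in\mathcal H_{d_n}$ for which no list works with $L=n$. Choose a feature system along which $h_n$ converges to a limit rule $f(U)$. Let $u_n$ list its first $n$ features, padded with the constant one if necessary. There are $e_n$ and $g_n\in\mathcal H_{d_n}$ with
$$\|e_n-\eta\|_{n,u_n}\le1/n,\qquad\mathbb E[(2e_n-1)\mathbf 1\{h_n\ne g_n\}]>\varepsilon .$$
Enlarge the system to $q_n$, representing $(U,G)$, so that $g_n$ converges to a limit rule $g(U,G)$.

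The laws of $(e_n(X),q_n(X))$ are tight. Let $(E,U,G)$ have their limit law, and set $e=\mathbb E[E\mid U,G]\in[0,1]$. Uniform integrability gives $\lim\mathbb E[e_nF(q_n)]=\mathbb E[eF]$ for simple $F$. By approximation,
$$\lim\mathbb E[e_n\psi_n]=\mathbb E[e\psi]\quad\text{whenever $\psi_n$ converges to $\psi$}.\tag{A.1}$$

Take monomials $W(U)$ and $M(G)$ with $\operatorname{cost}(M)\le s$. Let $b\ge a$ be the two largest weights in $M$. For all large $n$, the product $WM$ evaluated at $q_n$ belongs to $\mathcal T_n(u_n)$, as does its negative. Therefore $\mathbb E[(e-\eta)WM]=0$. Polynomials are dense in $L^2(U)$, so $e$ is $s$-concealed.

Apply (A.1) to $\psi_n=|h_n-g_n|/2$. This gives
$$\varepsilon\le\mathbb E[(2e-1)\mathbf 1\{f\ne g\}]\le\Gamma_s(\eta),$$
a contradiction. ∎

### A.3 Proof of Lemma 3.4

Let $\Psi(x)\in\mathcal V$ satisfy $\langle\Psi(x),v\rangle=v(x)$, so that $\mathbb E\|\Psi(X)\|^2=N$. Take $m=2B\ell$ observations in $2B$ blocks of size $\ell$. Here $B=\lceil C_0k\rceil$ and $\ell=\lceil C_t(1+\sqrt{N/k})\rceil$, where first $C_0$ and then $C_t$ are chosen large. For each set $S$ of $B$ blocks, define
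$$v_{\varphi,S}=\frac1{B\ell}\sum_{i\text{ in a block of }S}\Lambda_i\varphi(X_i)\Psi(X_i).$$

All these vectors have norm at most $\frac2m\sup_{\|v\|\le1}\sum_{i\le m}|v(X_i)|$. By symmetrization and contraction [LT91], the supremum has expectation at most $m+2\sqrt{mN}$. With probability $0.99$, every $v_{\varphi,S}$ therefore has norm at most $\rho=200(1+2\sqrt{N/m})$.

Use $m$ fresh observations to estimate
$$\langle v_{\varphi,S},\mu_\varphi\rangle=\mathbb E[\Lambda\varphi(X)v_{\varphi,S}(X)]$$
by a median of $O(k)$ means. There are at most $e^k4^B$ pairs $(\varphi,S)$, and each summand has variance at most $\rho^2$. With probability $0.99$, all errors are
$$O(\rho\sqrt{k/m})=O\bigl(\sqrt{k/m}+\sqrt{kN}/m\bigr),$$
which is at most $t^2/8$ for large $C_t$. Accept if every $\varphi$ has some $S$ whose estimate is at most $t^2/2$.

The quantity $\langle v_{\varphi,S},\mu_\varphi\rangle$ is the average over $j\in S$ of the block means $y_{\varphi,j}$ of $\Lambda\varphi(X)\mu_\varphi(X)$. For fixed $\varphi$, these are independent, with mean $\|\mu_\varphi\|^2$ and variance at most $\|\mu_\varphi\|^2/\ell$.

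*Acceptance.* If $\|\mu_\varphi\|\le t/2$, then $\mathbb P(y_{\varphi,j}>3t^2/8)\le16/(\ell t^2)\le1/4$. By Hoeffding's inequality, at least $B$ blocks have $y_{\varphi,j}\le3t^2/8$, except with probability $e^{-B/4}\le0.01e^{-k}$. A union bound over $\varphi$ shows that the test accepts.

*Rejection.* Fix one $\varphi$ with $\|\mu_\varphi\|>t$. With probability $0.99$,
$$\sum_j(y_{\varphi,j}-\|\mu_\varphi\|^2)^2\le200B\|\mu_\varphi\|^2/\ell .$$
By Cauchy–Schwarz, the average over every $S$ is then at least $\|\mu_\varphi\|^2-\|\mu_\varphi\|\sqrt{200/\ell}$. This exceeds $3t^2/4$ when $\ell\ge3200/t^2$. All estimates for this $\varphi$ exceed $t^2/2$, so the test rejects. ∎

### A.4 Proof of Theorem 3.1(1)

Take $L$ from Lemma 3.3 and put $t=1/L$. By hypercontractivity there is a constant $B\ge1$ that bounds the $L^4$ norms of all $T\in\mathcal T_L(u)$, for all lists $u$. These products are also uniformly Lipschitz in their factors, with respect to $L^2$. Fix a fine finite net in $\mathcal H_d$ and a list $u(h)$ for each of its members.

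**The verifier.** The prover sends a member $h$ of the net and a Borel function $\lambda:\mathbb R^d\to[0,1]$. For each fresh example the verifier forms
$$E=\mathbf 1\{Y\ne h(X)\},\qquad\Lambda=E+(1-E)\lambda(X)-\eta .$$
Let $e=\mathbb E[E\mid X]$ and $e_\lambda=e+(1-e)\lambda$. Then $|\Lambda|\le1$ and $\mathbb E[\Lambda\mid X]=e_\lambda-\eta$.

There are boundedly many triples $(W,a,b)$ in the definition of $\mathcal T_L(u(h))$. For each triple, the products $Wp_1\cdots p_L$ have an internal $L^2$ net of radius $t/32$ and size $\exp(O(d^a))$. Clip its members to $[-A,A]$, where $A=32B^2/t$. This changes each by at most $B^2/A=t/32$ in $L^2$. Divide by $A$ to obtain a family $\mathcal A$, and take $\mathcal V=\mathcal P_b$.

The maximum of $A\|\mu_\varphi\|$ over all triples and all $\varphi$ is within $t/16$ of $\|e_\lambda-\eta\|_{L,u(h)}$. Apply Lemma 3.4 to every triple with threshold $3t/(4A)$, and amplify by majority vote. With error at most $\delta/2$, the combined test accepts if $\|e_\lambda-\eta\|_{L,u(h)}\le t/4$ and rejects if this quantity exceeds $t$. It uses
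$$O\Bigl(\max_{a,b}\{d^a+d^{(a+b)/2}\}\Bigr)=O(d^s)$$
examples. On acceptance the verifier outputs $h$.

**Soundness.** Suppose $\|e_\lambda-\eta\|_{L,u(h)}\le t$. Since $e\le e_\lambda\le1$, equation (2.1) and Lemma 3.3 give $R(h)-R(g)\le\varepsilon$ for all $g\in\mathcal H_d$. Any other message is rejected with probability at least $1-\delta/2$.

**The honest prover.** Empirical risk minimization on a sufficiently fine net uses $O(d^D)$ examples. With failure probability at most $\delta/4$, it returns $h$ with $\mathbb P(h\ne h_*)\le(t/(32B))^2$. Off this disagreement set, $e\le\eta$.

Define $\lambda_*=(\eta-e)/(1-e)$ where $e\le\eta$, and $\lambda_*=0$ elsewhere. Then $e_{\lambda_*}=\max\{e,\eta\}$, so
$$|\mathbb E[(e_{\lambda_*}-\eta)T]|\le t/32\qquad\text{for all }T\in\mathcal T_L(u(h)).\tag{A.2}$$
The prover does not know $\lambda_*$; it appears only in the analysis.

Fix an internal $t/32$-net of $\mathcal T_L(u(h))$, of size $\exp(O(d^D))$, and start from $\lambda=0$. In each round, use $O(d^D)$ fresh examples and medians of means to estimate $\mathbb E[(e_\lambda-\eta)T]$ within $t/32$ for every $T$ in this net. If all estimates are at most $3t/16$, stop. In that case $\|e_\lambda-\eta\|_{L,u(h)}\le t/4$.

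Otherwise choose a $T$ with a larger estimate. By (A.2),
$$\mathbb E[(1-e)(\lambda-\lambda_*)T]\ge t/8 .$$
Replace $\lambda$ by $\lambda-\gamma T$ clipped to $[0,1]$, where $\gamma=t/(8B^2)$. Clipping does not increase the pointwise distance to $\lambda_*$. Hence the potential $\mathbb E[(1-e)(\lambda-\lambda_*)^2]\in[0,1]$ decreases by at least
$$\gamma t/4-\gamma^2B^2=t^2/(64B^2).$$
There are at most $64B^2/t^2$ updates. Cap the rounds accordingly and divide a failure budget of $\delta/4$ among them. The prover uses $O(d^D)$ examples in total, and the verifier accepts a correct output with probability at least $1-\delta$. ∎

## B Lower bounds from hidden polynomial features

### B.1 Proof of Lemma 3.5

We use two Gaussian inequalities. First, a smooth Lipschitz function $F$ of a standard Gaussian vector satisfies the Maurey–Pisier bound [Pis86]
$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}\le\mathbb Ee^{2\|\nabla F\|^2}.\tag{B.1}$$
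Second, if $V$ is $\lambda$-Lipschitz and $0\le4t\lambda^2<1$, then
$$\mathbb Ee^{tV^2}\le(1-4t\lambda^2)^{-1/2}e^{2t\mathbb EV^2}.\tag{B.2}$$
To obtain (B.2), write $V^2\le2(\mathbb EV)^2+2(V-\mathbb EV)^2$. Then integrate the concentration bound $\mathbb Ee^{r(V-\mathbb EV)}\le e^{r^2\lambda^2/2}$ over $r\sim N(0,4t)$.

Call a coordinate *heavy* if its weight is at least $\sigma$, and *light* otherwise. Every Hermite term of $\beta$ contains a heavy factor. Put $F=mK$. The subscript $H$ refers to the heavy seeds in both $\xi$ and $\xi'$.

**Step 1: integrate the heavy seeds.** Fix the light seeds. For each $x$, the heavy values $G_i^\xi(x)$ are independent standard normals, so $\mathbb E_HF=0$. The second derivative of $F$ in a heavy direction $(v,v')$ has absolute value at most
$$Cm\sum_{i\text{ heavy}}\mathbb E_x\bigl[\langle v_i,\Phi_{w_i}\rangle^2+\langle v_i',\Phi_{w_i}\rangle^2\bigr]\le Cmd^{-\sigma}\|(v,v')\|^2,$$
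by (2.2). Thus $\|\nabla_HF\|$ is $C\kappa$-Lipschitz in the heavy seeds. Equations (B.1) and (B.2) give
$$\mathbb E_He^F\le(1+C\kappa^2)\exp\bigl(4\,\mathbb E_H\|\nabla_HF\|^2\bigr).\tag{B.3}$$

**Step 2: split the gradient.** For heavy $j$, let $\varphi_j$ be the average of $\partial_j\beta$ over the heavy coordinates. It is a bounded Lipschitz function of the light coordinates, uniformly in $u$. Write
$$\beta=\beta^++\sum_{j\text{ heavy}}z_j\varphi_j .$$
Every Hermite term of $\beta^+$ has at least two heavy factors, counted with multiplicity.

For heavy $i$, put $A=\partial_i\beta$. The gradient $\nabla_{\xi_i}F$ is a sum of boundedly many vectors
$$m\,\mathbb E_x[\Phi_{w_i}(x)A_\xi(x)B_{\xi'}(x)],\qquad B=\beta^+\ \text{ or }\ B=z_j\varphi_j .$$
The gradients in $\xi'$ are symmetric. Let $V$ be the $L^2$ norm of one such vector over the heavy seeds; it is a function of the light seeds. We have $\mathbb E_H\|\nabla_HF\|^2\le C\sum V^2$, with boundedly many terms. By (B.3) and Hölder's inequality, it suffices to prove
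$$\mathbb Ee^{tV^2}\le1+C_t\kappa^2\tag{B.4}$$
for each fixed $t$ and all sufficiently small $\kappa$.

Set $b=w_i$ if $B=\beta^+$, and $b=\max\{w_i,w_j\}$ if $B=z_j\varphi_j$. *Freeze* all seeds of weight less than $2\sigma-b$ at arbitrary values. These seeds are light, because $b\ge\sigma$. We prove (B.4) by averaging only over the remaining light seeds.

**Step 3: the mean of $V^2$.** Expanding the square gives
$$\mathbb EV^2=m^2\,\mathbb E_{x,y}\Bigl[\Delta_{w_i}(x,y)\;\mathbb E[A_\xi(x)A_\xi(y)]\;\mathbb E[B_{\xi'}(x)B_{\xi'}(y)]\Bigr],$$
where the inner expectations are over all unfrozen seeds. The pairs $(G_l^\xi(x),G_l^\xi(y))$ are independent across $l$, with correlations $\Delta_{w_l}(x,y)$. By Hermite expansion and Cauchy–Schwarz, each inner expectation has absolute value at most
$$C\max_\alpha\prod_l|\Delta_{w_l}|^{\alpha_l}.$$
Here $\alpha$ ranges over the Hermite terms of the relevant function and $l$ over unfrozen coordinates.

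Consider a term of $A=\partial_i\beta$, and let $w'$ be its largest weight, with $w'=0$ for the constant term. The cost hypothesis implies $w_i+w'\ge2\sigma$. In particular $w'\ge2\sigma-b$, so the factor of weight $w'$, if present, is unfrozen. The same reasoning applies to a term of $\varphi_j$, with $w_j$ in place of $w_i$. A term of $\beta^+$ has two heavy factors, and both are unfrozen.

Set $\Delta_0=1$ and
$$\Xi=\sum_{\substack{0\le w,w'\le D\\w+w'\ge2\sigma}}|\Delta_w\Delta_{w'}|.$$
We have shown that
$$\bigl|\Delta_{w_i}\mathbb E[A_\xi(x)A_\xi(y)]\bigr|\le C\Xi,\qquad\bigl|\mathbb E[B_{\xi'}(x)B_{\xi'}(y)]\bigr|\le C\Xi .$$
Equation (2.2) gives $\mathbb E_{x,y}\Xi^2\le Cd^{-2\sigma}$. Therefore $\mathbb EV^2\le C\kappa^2$, uniformly in the frozen seeds.

**Step 4: the Lipschitz constant of $V$.** We claim that
$$V=m\,\|\mathbb E_x[\Phi_b(x)\otimes\Theta(x)]\|$$
for a Hilbert-valued $\Theta(x)$ that is a $C$-Lipschitz function of the light feature values at $x$.

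If $b=w_i$, take $\Theta(x)=A_\xi(x)B_{\xi'}(x)$, regarded as an element of $L^2$ of the heavy seeds. Otherwise $b=w_j$, and
$$B_{\xi'}(x)=\langle\xi_j',\Phi_b(x)\rangle\,(\varphi_j)_{\xi'}(x).$$
The map $v\mapsto\langle\xi_j',v\rangle$ is an isometry into $L^2(\xi_j')$, and the other factors do not involve $\xi_j'$. We can therefore take $\Theta(x)=\Phi_{w_i}(x)A_\xi(x)(\varphi_j)_{\xi'}(x)$.

In both cases the Lipschitz property follows from the hypotheses on $\beta$. Indeed, $A$, $\varphi_j$, and their first derivatives are bounded. The function $B$ and its light derivatives are at most $C(1+\|z_H\|)$, which has bounded $L^2$ norm.

The coordinates of $\sqrt{N_b}\,\Phi_b$ are orthonormal in $L^2(x)$. Bessel's inequality gives, for every Hilbert-valued $\Theta'$,
$$\|\mathbb E_x[\Phi_b\otimes\Theta']\|^2\le N_b^{-1}\,\mathbb E_x\|\Theta'(x)\|^2 .$$
Move the unfrozen light seeds by a vector $v$. All their weights are at least $2\sigma-b$. By (2.2), the light feature values change by at most $Cd^{-(2\sigma-b)/2}\|v\|$ in $L^2(x)$. Hence $V$ has Lipschitz constant at most
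$$Cm\,d^{-b/2}\,d^{-(2\sigma-b)/2}\le C\kappa .$$
Steps 3 and 4, together with (B.2), prove (B.4). ∎

### B.2 Proof of Theorem 3.1(2)

The hypothesis forces $\Gamma_s>0$, so $\sigma=s+\frac12\le D$. Put $\varepsilon'=\varepsilon/(1-2\eta)$. Since $\varepsilon+\varepsilon'<\Gamma_s$, there are limit rules $f(U)$ and $g(U,G)$ and an $s$-concealed allocation $e$ whose gain $J$ exceeds $\varepsilon+\varepsilon'$.

**Smoothing.** Monomials of cost at most $s$ are closed under taking divisors. Condition (3.1) is therefore equivalent to the vanishing of all Hermite coefficients of $e-\eta$ whose $G$-part has cost at most $s$.

Condition $e$ on finitely many coordinates, and then apply the Ornstein–Uhlenbeck semigroup for a short time. Both operations preserve the range $[0,1]$ and these vanishing coefficients, and the result can be made arbitrarily close to $e$ in $L^2$. We may thus assume that $e$ is smooth, has bounded derivatives, and depends on finitely many coordinates. By continuity, (3.1) then holds at every value of $U$. Hence
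$$\beta=(e-\eta)/\sqrt{\eta(1-\eta)}$$
satisfies the hypotheses of Lemma 3.5.

**The null and the alternatives.** Draw seeds $\xi=(\xi_U,\xi_G)$ and put $e_\xi=e(G^\xi)$. For a bounded function $\psi$ of the graded vector, $\mathbb E_x\psi(G^\xi(x))$ has mean $\mathbb E\psi$. By Hermite expansion, its variance is at most $\|\psi\|^2\,\mathbb E\max_{1\le w\le D}|\Delta_w|$, which tends to zero.

By genericity we can choose hypotheses $h_0$ and $g_\xi$ in $\mathcal H_d$ whose distances to $f(G^{\xi_U})$ and $g(G^\xi)$ tend to zero in probability. The first depends only on $\xi_U$. Choosing from a countable dense subset makes both measurable in the seeds. Therefore
$$\mathbb E_x[(2e_\xi-1)\mathbf 1\{h_0\ne g_\xi\}]\longrightarrow J\quad\text{in probability}.$$
For every large $d$, fix $\xi_U$ so that this gain exceeds $\varepsilon+\varepsilon'$ with probability at least $0.99$ over $\xi_G$. Call these values of $\xi_G$ *good*.

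Let $Q$ flip the label $h_0(X)$ with probability $\eta$, and let $P_\xi$ flip it with probability $e_\xi(X)$. All these laws have the Gaussian marginal, and $Q$ satisfies the completeness promise. With $E=\mathbf 1\{Y\ne h_0(X)\}$,
$$\frac{dP_\xi}{dQ}=1+\frac{(E-\eta)(e_\xi(X)-\eta)}{\eta(1-\eta)},\qquad\mathbb E_Q\Bigl[\frac{dP_\xi}{dQ}\frac{dP_{\xi'}}{dQ}\Bigr]=1+K(\xi_G,\xi_G').$$
Here $u(x)$ in Lemma 3.5 is the vector of features determined by the fixed $\xi_U$. For the mixture $\overline P_m=\mathbb E_{\xi_G}P_\xi^{\otimes m}$ and $m\le\kappa d^\sigma$,
$$1+\chi^2(\overline P_m\|Q^{\otimes m})=\mathbb E(1+K)^m\le\mathbb Ee^{mK}\le1+C\kappa^2 .$$
For a sufficiently small constant $\kappa$, the total variation distance is at most $0.1$.

**Reduction from verification.** Suppose a verifier uses at most $\kappa d^\sigma$ examples. Let it interact with the honest prover for $Q$, whose sample is simulated from $Q$ whatever the true law. The whole execution is a randomized function of the verifier's examples. Consider the event that it outputs an $h$ with $\mathbb P(h\ne h_0)\le\varepsilon'$.

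Under $Q$, completeness gives this event probability at least $3/4$. Under a good $P_\xi$, every such $h$ satisfies
$$R(h)\ge R(h_0)-\varepsilon'>R(g_\xi)+\varepsilon\ge\mathrm{OPT}+\varepsilon .$$
Soundness bounds the event's probability by $1/4$ for good seeds, and hence by $0.26$ under the mixture. This contradicts the total variation bound. ∎

### B.3 Proof of Corollary 3.2

Suppose $e$ is $s$-concealed at allowance $\eta$, and let $\eta'>\eta$. The allocation $e'=e+(\eta'-\eta)(1-e)/(1-\eta)$ is at least $e$, and $e'-\eta'$ is a constant multiple of $e-\eta$. As in [Che26, Section A.8], it follows that $\Gamma_s$ is nondecreasing in $\eta$. Thus so is $s(\eta)$.

We next show that some limit rule depends on a coordinate of weight $D$. Since the class does not have degree at most $D-1$, there are $\tau>0$ and $h_n\in\mathcal H_{d_n}$, with $d_n\ge n$, that violate Definition 2.2 for $D-1$ and $L=n$. By Lemma A.1 they converge to a limit rule $g$. If $g$ depended only on weights below $D$, a Lipschitz function of finitely many such coordinates, with values in $[-1,1]$, would approximate it within $\tau/2$. Evaluating this function on the feature system would contradict the choice of $h_n$.

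Write $g=g(G)$, where $G=(z,W)$ and $g$ depends on the weight-$D$ coordinate $z$. The integrable functions of the form $A(W)+B(W)z$ form a closed subspace of $L^1$. This subspace does not contain $g$, because a Boolean affine function of $z$ is constant in $z$. By Hahn–Banach there is a function $\psi$ with $|\psi|\le1$ that annihilates the subspace and has $\mathbb E[\psi g]>0$.

Let $f(U)$ be an independent copy of $g(G)$, and put $e=\eta(1-f\psi)\in[0,1]$. A monomial of cost below $D$ has degree at most one in $z$, so $e$ is $(D-\frac12)$-concealed. Its gain is
$$\eta\,\mathbb E[\psi g]-(1-2\eta)\mathbb P(f\ne g),$$
which is positive for $\eta$ near $1/2$. Hence $s(\eta)=D$ for these allowances.

A verifier that is complete for all labels is complete at such an allowance, so it needs $\Omega(d^D)$ examples at small fixed accuracy. Empirical risk minimization gives the matching upper bound. ∎

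## C Evaluation of the families

For $M\asymp d$, the polynomials
$$q=M^{-1/2}\sum_{j=1}^M\prod_{r=1}^wx_{j,r}\tag{C.1}$$
belong to $\mathcal C_w$ and have unit norm and fourth moment $3+(3^w-3)/M$. Finitely many of them on disjoint coordinates form a feature system, and they are orthonormal and flat for large $d$.

### C.1 Proof of Proposition 4.1

**Flat projection classes.** The Gaussian convergence in [PT05] holds in total variation when the limiting covariance is nondegenerate [NP13]. Hence the law of an orthonormal flat tuple $q$ tends to $N(0,I_k)$ in total variation, uniformly over such tuples. For functions $f,F$ bounded by one, it follows that
$$\|f(q)-F(q)\|^2\le\|f-F\|^2+o(1),\tag{C.2}$$
uniformly. Total boundedness supplies a finite list of Lipschitz approximants for $\mathcal F$, so the class has degree at most $D$.

Let $h_n=f_n(q_n)$ converge to a limit rule. The rules $f_n$ converge to some $f_0$ in the compact $L^2$ closure of $\mathcal F$. By Lemma A.1, after enlarging the system, $q_n$ converges to orthonormal linear forms $V_i$ in the coordinates of weight $w_i$. By (C.2), the limit rule is $f_0(V)$.

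On random features, $V_i(G^\xi)=\langle\zeta_i,\Phi_{w_i}\rangle$ for independent standard Gaussian vectors $\zeta_i$. Apply Gram–Schmidt to these vectors within each degree, obtaining unit vectors $\theta_i$. Put
$$q_i=\langle\theta_i,x^{(1)}\otimes\cdots\otimes x^{(w_i)}\rangle .$$
These are orthonormal chaos elements. The law of large numbers gives $q_i-V_i(G^\xi)\to0$ in probability over $(\xi,x)$.

Each $\theta_i$ is uniform on its sphere. With $w=w_i$ and $\ell=\lfloor d/w\rfloor$,
$$\mathbb E_\xi\mathbb E_xq_i^4=\frac{3(\ell(\ell+2))^w}{N_w(N_w+2)}=3+O(1/d).$$
A unit chaos element has fourth moment at least three [NP05]. By Markov's inequality, all the $q_i$ are flat with probability $1-O(d^{-1/2})$. Approximate $f_0$ by a member of $\mathcal F$ and by a Lipschitz function. Equation (C.2) then proves genericity.

**Threshold classes.** Normalize each $p_j$, replacing a zero polynomial by a constant of the same assigned sign. Replace the signs by steep linear ramps and the Boolean function by its multilinear extension. The Carbery–Wright bound shows that the error is uniformly small, so the degree is at most $D$.

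The same approximation and Lemma A.1 show that each limit rule has the form $\chi(\operatorname{sign}P_1,\dots,\operatorname{sign}P_k)$ for a Boolean $\chi$. Here each $P_j$ has unit norm and is an $L^2$ limit of polynomials of weighted degree at most $D$. Carbery–Wright passes to this limit, so $P_j\ne0$ almost surely. At an arbitrarily small change in the rule, we may therefore assume that each $P_j$ is a nonzero polynomial in finitely many coordinates.

Substitute $N_{w_i}^{-1/2}\langle\xi_i,x^{(1)}\otimes\cdots\otimes x^{(w_i)}\rangle$ for the $i$th coordinate. The resulting polynomials in $x$ have degree at most $D$, so they define a hypothesis in the class. Each substituted value differs from $G_i^\xi(x)$ by $o(1)$ in probability. The signs therefore agree with probability tending to one, which proves genericity. ∎

### C.2 Proof of Theorem 4.2

The rules $f_\theta$ form a compact family in Gaussian $L^2$, so Proposition 4.1 applies with $D=b$.

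We use the following result of [Che26, Corollary 3.2 and Appendix D.5]. Let $T,N$ be independent standard normals and let $0\le\theta\le\pi$. Define $J_0(\theta)$ as the supremum of
$$\mathbb E\bigl[(2e-1)\mathbf 1\{\operatorname{sign}T\ne\operatorname{sign}(T\cos\theta+N\sin\theta)\}\bigr]$$
over $e(T,N)\in[0,1]$ with $\mathbb E[e\mid T]=\eta$. Define $J_1(\theta)$ by also requiring $\mathbb E[eN\mid T]=0$. Then:

- $J_0\le0$ at all angles if $\eta\le\eta_c$, and $J_0>0$ at some acute angle otherwise.
- $J_1\le0$ at all angles if $\eta\le\eta_\dagger$, and $J_1>0$ at some acute angle otherwise.

Here $\eta_c=\mathbb P(N>\sqrt{2\log2})$ and $\eta_c<\eta_\dagger<2\eta_c$.

**Lower bounds.** Let $U$ and $G_1$ be single coordinates of weight $b$. If $a\ge1$, let $G_0$ have weight $a$ and put $S=\operatorname{sign}G_0$. If $a=0$, put $S=1$. By (C.1),
$$f=\operatorname{sign}U,\qquad g=\operatorname{sign}(U\cos\theta+SG_1\sin\theta)$$
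are limit rules.

For $\eta>\eta_c$, choose an acute angle and an allocation $e_0$ with positive gain in $J_0$. Set $e=e_0(U,SG_1)$, which has the same gain. Since $\mathbb E[e\mid U,G_0]=\eta$, the function $e-\eta$ is conditionally orthogonal to every monomial in $G_0$ alone. If $a\ge1$, then $SG_1$ is independent of $S$, so
$$\mathbb E[eG_1\mid U]=\mathbb E[S]\;\mathbb E[e_0(U,N)N\mid U]=0 .$$
Every other monomial has cost at least $(a+b)/2$. Thus $s(\eta)\ge(a+b)/2$.

For $\eta>\eta_\dagger$, choose $e_0$ with positive gain in $J_1$ instead. Then $\mathbb E[eG_1\mid U,G_0]=0$ as well. All monomials of degree at most one in $G_1$ are now concealed, so $s(\eta)=b$.

**Upper bounds.** Take arbitrary limit rules $f(U)$ and $g(U,G)$ and an $s$-concealed allocation $e$. By Appendix C.1, both rules have the form $f_\theta(V)$ after adjoining independent coordinates. Add these coordinates to $G$. The allocation remains concealed, because integrating them out of a monomial gives a multiple of a divisor.

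The two experts of $f$ involve only coordinates in $U$. Indeed, let $G_i$ be a hidden coordinate of weight $b$. It is independent of $f$ and of the gate, so $\mathbb E[fG_i\mathbf 1\{\text{gate}=\pm1\}]=0$. This expectation is a nonzero multiple of the coefficient of $G_i$ in the selected expert.

Let $\mathcal G$ be the sigma-field generated by all coordinates of weight $a$; it is trivial when $a=0$. Conditional on $\mathcal G$, we can write
$$f=\operatorname{sign}T,\qquad g=\operatorname{sign}(T\cos\theta+N\sin\theta).$$
Here $T$ and $N$ are orthonormal linear forms in coordinates of weight $b$, and $T$ involves only $U$. If $\theta\in\{0,\pi\}$, the form $N$ is not needed.

When $s\ge a$, the constraints include every monomial in the hidden coordinates of weight $a$. By density of polynomials, $\mathbb E[e\mid\mathcal G,U]=\eta$. The conditional gain is therefore at most $J_0(\theta)$. This gives $\Gamma_a=0$ for $\eta\le\eta_c$.

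When $s\ge(a+b)/2$, the constraints also include each such monomial multiplied by one hidden coordinate of weight $b$. Consequently $\mathbb E[(e-\eta)N\mid\mathcal G,U]=0$, and so $\mathbb E[eN\mid\mathcal G,T]=0$. The conditional gain is at most $J_1(\theta)$. This gives $\Gamma_{(a+b)/2}=0$ for $\eta\le\eta_\dagger$. ∎
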